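\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round,comma,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\n}{\mathbf{n}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\xlt}{\mathbf{x}_{\ell}^{(t)}}
\newcommand{\xdt}{\mathbf{x}_{d}^{(t)}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\tO}{\widetilde{O}}

\title{A Sharp Limit on Safe Screening for Multi-Task\\ Feature Learning with Multiple Data Matrices}
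\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Safe screening accelerates multi-task feature learning (MTFL) by using the solution at one parameter value $\lambda_0$ to certify that features are inactive at the next value $\lambda$. The DPC rule of Wang and Ye does this when every task has its own data matrix. In this paper, we determine how long a step DPC can take, and we show that no safe rule with the same information can take a longer one. Consider $T$ Gaussian data matrices of size $n\times d$, with $T$ and $d\gg n\sqrt T$ polynomial in $n$, and fixed responses of nearly equal norms. We prove that the rejection ratio of DPC drops from one to zero when $\lambda_0/\lambda-1$ crosses
\[
2\sqrt{1-\lambda_0/\lambda_{\max}}\;\,n^{-1/2}\,T^{-1/4}\log^{3/4}\!\big(d/(n\sqrt T)\big).
\]
Our main result is a matching lower bound, including the constant $2$, for $T$ up to almost $n^2$. Beyond the threshold, \emph{every} safe rule based on the previous solution, the column norms, and the correlations used by DPC has vanishing rejection ratio. This holds even if the rule has unlimited computing time, reads the tested feature in full, and receives a linear sketch of all other features. The key step is to construct a second data set, indistinguishable from the Gaussian one, whose dual solution moves to the worst point of the DPC ball. As a consequence, the smallest parameter grid on which such screening works has order $\sqrt n\,T^{1/4}/\log^{3/4}d$ points, and we find the exact constant.
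\end{abstract}

\section{Introduction}

Multi-task feature learning (MTFL) fits several regression tasks at once and uses the $(2,1)$-norm to make them share their features \citep{Argyriou2007}. The model is usually solved along a decreasing grid of parameter values. At each value, most features of a high-dimensional problem are \emph{inactive}, that is, their coefficients vanish in every task.

\emph{Safe screening} \citep{Ghaoui2012} removes such features before the solver starts, and it never removes an active one. Sequential rules, such as Sasvi \citep{Liu2014} and EDPP \citep{Wang-JMLR}, use the solution at the previous grid point to enclose the next dual solution in a small region. \citet{WangYe2015} developed a rule of this kind, called DPC, for MTFL with a different data matrix for each task. They reported rejection ratios above $90\%$ on Gaussian data, which improved with the feature dimension. Later work has produced further safe regions, including the Gap Safe ball \citep{Fercoq2015,Ndiaye2015}, Dynamic Sasvi \citep{Yamada2021}, the H\"older dome \citep{Tran2022}, and the RYU ball \citep{Tran2023}. For Lasso, \citet{Xiang2017} studied how to choose the grid from the size of the region.

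However, these works compare one region with another. They do not say how much \emph{any} rule could discard. The closest sharp results concern other questions: the sample size needed for support recovery \citep{Wainwright2009,Obozinski2011,WangLiangXing2013} and the worst-case complexity of the Lasso path \citep{Mairal2012}. We therefore ask how far DPC can be improved on Gaussian data, the setting in which it was first tested. We show that the rejection ratio of DPC has a sharp threshold in the step length, which decreases like $T^{-1/4}$ with the number of tasks. We then show that no safe rule with the information of DPC can move this threshold by a constant factor. This covers all the regions listed above when they are built from the previous solution. To the best of our knowledge, neither the threshold nor any lower bound of this kind was known for MTFL.

The proof has two parts. We first find an explicit approximation of the dual solution. It shows that the dual solution and its normal vector form an angle of order about $T^{-1/4}$, which determines the radius of the DPC ball. We then rotate the parts of the columns that the rule has not seen. After the rotation, many nearly tight constraints act together as one tilted half space, which steers the next dual solution toward the tested feature. The displacement can be divided among the tasks in the proportions that the nonconvex problem in DPC treats as the worst case.

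Section \ref{section:basics} fixes the model and the class of rules. Section \ref{section:dual} describes the dual solution for Gaussian data. Section \ref{section:lower} proves the lower bound and states the threshold (Theorem \ref{thm:main}). Section \ref{section:implications} relates the results to the synthetic studies of DPC, and Section \ref{section:conclusion} concludes. The probabilistic estimates are proved in the appendix.

{\bf Notation}: We write $\|\cdot\|$ for the Euclidean norm and the spectral norm. A vector $\theta\in\R^{nT}$ has blocks $\theta_1,\ldots,\theta_T\in\R^n$. A matrix $W\in\R^{d\times T}$ has rows $\w^\ell$, columns $\w_t$, and entries $w_{\ell t}$. The $\ell^{th}$ column of $X_t$ is $\xlt$, and $XW$ is the vector with blocks $X_t\w_t$. Limits are taken as $n\to\infty$, and \emph{whp} means with probability $1-o(1)$. The symbol $\tO(\cdot)$ hides a power of $\log n$, and $c$ is a positive constant that may decrease from line to line. Estimates with free indices $\ell,t$ hold for all their values simultaneously. Throughout, $\varepsilon=1/\log n$.

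\section{Basics}\label{section:basics}

In this section, we recall the DPC rule, define the rules that compete with it, and specify the data.

\subsection{The MTFL Model and the DPC Rule}

Given $X_t\in\R^{n\times d}$ and $\y_t\in\R^n$ for $t=1,\ldots,T$, the MTFL model is
\begin{align}\label{prob:MTFL}
\min_{W\in\R^{d\times T}}\ \tfrac12\|\y-XW\|^2+\lambda\sum\nolimits_{\ell=1}^d\|\w^\ell\|.
\end{align}
Let $\m^\ell(\theta)=(\langle\xlt,\theta_t\rangle)_{t=1}^T$ and $g_\ell(\theta)=\|\m^\ell(\theta)\|^2$. The dual solution $\theta^*(\lambda)$ is the projection of $\y/\lambda$ onto $\mathcal F=\{\theta:g_\ell(\theta)\le1\text{ for all }\ell\}$. A pair $(W,\theta)$ is primal and dual optimal if and only if
\begin{align}\label{eqn:KKT}
\y=XW+\lambda\theta,\qquad\theta\in\mathcal F,\qquad\|\w^\ell\|=\langle\w^\ell,\m^\ell(\theta)\rangle\ \text{ for all }\ell.
\end{align}
The solution is zero for $\lambda\ge\lambda_{\max}=\max_\ell\|\m^\ell(\y)\|$. We call feature $\ell$ \emph{tight} if $g_\ell(\theta^*(\lambda))=1$, and \emph{inactive} if $\w^\ell=0$ in every solution. A feature that is not tight is inactive, and deleting it does not change $\theta^*(\lambda)$.

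Let $\lambda<\lambda_0<\lambda_{\max}$. Put $\n=\y/\lambda_0-\theta^*(\lambda_0)$, and let $\mathbf r^\perp$ be the component of $\y/\lambda-\theta^*(\lambda_0)$ orthogonal to $\n$. \citet{WangYe2015} show that $\theta^*(\lambda)$ lies in the ball with center $\mathbf o=\theta^*(\lambda_0)+\frac12\mathbf r^\perp$ and radius $\Delta=\frac12\|\mathbf r^\perp\|$. DPC discards feature $\ell$ if
\begin{align}\label{eqn:DPC}
s_\ell:=\max\{g_\ell(\theta):\|\theta-\mathbf o\|\le\Delta\}<1.
\end{align}
The \emph{rejection ratio} of a rule is the number of discarded features divided by the number of inactive features at $\lambda$.

We will locate dual solutions with the inequality behind the Gap Safe rules \citep{Fercoq2015,Ndiaye2015}.

\begin{lemma}\label{lemma:gap}
For $\theta\in\mathcal F$ and $V\in\R^{d\times T}$, let
\[
G=\tfrac12\|\y/\lambda-\theta-XV\|^2+\sum\nolimits_\ell\big(\|\bv^\ell\|-\langle\bv^\ell,\m^\ell(\theta)\rangle\big).
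\]
Then $\|\theta-\theta^*(\lambda)\|^2\le\|\y/\lambda-\theta\|^2-\|\y/\lambda-\theta^*(\lambda)\|^2\le2G$.
\end{lemma}

The first inequality holds because $\theta^*(\lambda)$ is a projection. The second is weak duality, since $\lambda^2G$ is the duality gap of the pair $(\lambda V,\theta)$.

\subsection{Summary Rules}

Fix nonrandom matrices $B_t\in\R^{n\times J}$, where $1\le J\le\sqrt n$ and the first column of $B_t$ is $\y_t$. The \emph{summary} of a data set consists of $\lambda_0$, $\lambda$, $\y$, the matrices $B_t$, an optimal pair $(W^*(\lambda_0),\theta^*(\lambda_0))$, and the quantities
\begin{align}\label{eqn:summary}
\|\xlt\|,\qquad\langle\xlt,\theta_t^*(\lambda_0)\rangle,\qquad B_t^\top\xlt\qquad\text{for all }\ell,t.
\end{align}
A \emph{summary rule} decides whether to discard feature $\ell$ by an arbitrary function of the summary and of the columns $\x_\ell^{(1)},\ldots,\x_\ell^{(T)}$. It is \emph{safe} if it discards only inactive features on every data set, Gaussian or not.

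DPC is a safe summary rule with $J=1$. So is any rule that computes a safe region of any shape from the summary and maximizes $g_\ell$ over it exactly. A value $J>1$ grants the rule $J-1$ further matrix-vector products per task, with vectors chosen in advance.

\subsection{The Gaussian Data}

Fix a small constant $c_0>0$. We assume the following throughout.
\begin{enumerate}
\item[(A1)] The entries of $X_1,\ldots,X_T$ are independent standard Gaussians.
\item[(A2)] $T\ge n^{c_0}$ and $n^{1+c_0}\sqrt T\le d\le n^{1/c_0}$.
\item[(A3)] The response is nonrandom, $\|\y\|^2=T$, and $|\|\y_t\|-1|\le n^{-c_0}$ for all $t$.
\item[(A4)] The parameters are nonrandom, and $c_0\sqrt T\le\lambda<\lambda_0\le(1-c_0)\sqrt T$.
\end{enumerate}
After rescaling, (A3) covers every assignment of $\pm1$ labels. Standard tail bounds (Appendix \ref{app:tools}) give, whp, $\lambda_{\max}=(1+o(1))\sqrt T$ and
\begin{align}\label{eqn:incoherent}
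\|\xlt\|^2=n+\tO(\sqrt n),\qquad\langle\xlt,\x_j^{(t)}\rangle=\tO(\sqrt n)\quad(j\ne\ell).
\end{align}
We define
\begin{align}\label{eqn:parameters}
\tau=1-\frac{\lambda_0}{\sqrt T},\quad\delta=\frac{\lambda_0}{\lambda}-1,\quad L=\log\frac{d}{n\sqrt T},\quad\omega=(TL)^{-1/4},\quad\delta_*=\frac{2\sqrt\tau\,L^{3/4}}{\sqrt n\,T^{1/4}}.
\end{align}
Note that $L=\Theta(\log n)$, $\omega=O(n^{-c})$, $\delta=O(1)$, and $\tau$ is bounded away from $0$ and $1$.

\section{The Dual Solution for Gaussian Data}\label{section:dual}

In this section, we describe $\theta=\theta^*(\lambda_0)$ accurately enough to evaluate the DPC test. Let
\begin{align}\label{eqn:phi}
\phi=\frac1\tau\Big(\theta-\frac{\y}{\sqrt T}\Big),\qquad\text{so that}\qquad\theta=\frac{1-\tau}{\tau}\,\n+\phi.
\end{align}
Let $\Pi_t$ be the orthogonal projector onto the span of $\theta_t$ and the columns of $B_t$. Its range contains $\y_t$, $\n_t$, and $\phi_t$. We call task $t$ \emph{regular} if
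\begin{align}\label{eqn:regular}
\big|\sqrt T\|\phi_t\|-\|\phi\|\big|\le\varepsilon\|\phi\|,\quad
|\langle\phi_t,\n_t\rangle|\le\varepsilon\|\phi_t\|\|\n_t\|,\quad
\max_{\ell\text{ tight}}\|\Pi_t\xlt\|\le\varepsilon^2\sqrt n.
\end{align}
For a regular task, let $\phi_t'$ be the component of $\phi_t$ orthogonal to $\n_t$. For the other tasks, let $\phi_t'=0$. By (\ref{eqn:phi}),
\begin{align}\label{eqn:phiprime}
\langle\phi_t',\n_t\rangle=0,\qquad\langle\phi_t',\theta_t\rangle=\|\phi_t'\|^2.
\end{align}

\begin{theorem}\label{thm:dual}
The following hold whp:
\begin{enumerate}
\item $\|\theta\|=1-(1+o(1))\sqrt{L/T}$, and $\|\theta_t\|=O(T^{-1/2})$.
\item $\|\phi\|=(1+o(1))\,\omega/\sqrt\tau$.
\item All but $o(T)$ tasks are regular, and $\|\phi-\phi'\|=o(\omega)$.
\item $\Delta=(1+o(1))\,\delta\|\phi\|/2$. Hence $\sqrt n\,\Delta=(1+o(1))\,(\delta/\delta_*)\sqrt{L/T}$.
\end{enumerate}
\end{theorem}

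Because the features are exchangeable, it suffices to study the last one. We call the problem at $\lambda_0$ without feature $d$ the \emph{reduced problem}. Theorem \ref{thm:dual} applies to it as well, and its solution is independent of feature $d$.

\begin{corollary}\label{corollary:typical}
Let $\theta$ be the dual solution of the reduced problem. The following hold whp:
\begin{enumerate}
\item $\sqrt{g_d(\theta)}=1-(1+o(1))\sqrt{L/T}$. In particular, $\theta=\theta^*(\lambda_0)$.
\item Only $o(d)$ features are tight at $\lambda_0$, and the same holds at $\lambda$.
\item $\sqrt{s_d}=\sqrt{g_d(\theta)}+(1+o(1))\sqrt n\,\Delta$.
\end{enumerate}
\end{corollary}

\begin{remark}
Adding tasks has two opposite effects. The slack of a typical constraint shrinks like $T^{-1/2}$, because $g_\ell$ averages over the tasks. The DPC ball also shrinks, because $\theta$ aligns with $\n$, but only like $T^{-1/4}$. The ratio of the two rates is the factor $T^{-1/4}$ in $\delta_*$.
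\end{remark}

\section{The Lower Bound}\label{section:lower}

In this section, we show that no safe summary rule improves on DPC. Section \ref{subsection:guidelines} explains the plan, Section \ref{subsection:nearly} finds the features needed to carry it out, and Section \ref{subsection:construction} gives the construction. Section \ref{subsection:threshold} states the resulting threshold.

\subsection{Guidelines for Proving the Lower Bound}\label{subsection:guidelines}

We use the indistinguishability argument of oracle complexity \citep{Nemirovsky1983}. Suppose that we replace each column $\xlt$ with $\ell<d$ by a column $\tilde\x_\ell^{(t)}$ such that
\begin{align}\label{eqn:same}
\Pi_t\tilde\x_\ell^{(t)}=\Pi_t\xlt,\qquad\|\tilde\x_\ell^{(t)}\|=\|\xlt\|,\qquad\tilde XW^*(\lambda_0)=XW^*(\lambda_0).
\end{align}
By (\ref{eqn:KKT}), the old optimal pair at $\lambda_0$ remains optimal. Thus the two data sets have the same summary and the same feature $d$. If feature $d$ is active at $\lambda$ for the new data, then no safe summary rule can discard it for the old data.

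Here the adversary does not choose the summary: it must reproduce the one generated by the Gaussian data. For the last condition in (\ref{eqn:same}), we use the \emph{polygon inequality}. It says that nonnegative numbers $a_1,\ldots,a_k$ are the lengths of planar vectors with sum zero if $2\max_ia_i\le\sum_ia_i$.

In Sections \ref{subsection:nearly} and \ref{subsection:construction}, the objects $\theta,\n,\phi,\phi',\Pi_t,\Delta$ and the regular tasks refer to the reduced problem. We write $m_{\ell t}=\langle\xlt,\theta_t\rangle$, and we assume that
\begin{align}\label{eqn:J}
J\,T^{1/4}\le n^{1/2-c_0}.
\end{align}
For $J=1$, this says that $T\le n^{2-4c_0}$.

\subsection{Nearly Tight Features}\label{subsection:nearly}

Let $\cS$ be the set of tight features of the reduced problem. We define the \emph{nearly tight} features and an average over them by
\begin{align}\label{eqn:H}
\eta=n^{-1/2}T^{-3/4},\qquad\cH=\{\ell<d:1-\eta\le g_\ell(\theta)<1\},\qquad
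\bar\theta_t=\frac1{|\cH|}\sum_{\ell\in\cH}m_{\ell t}\,\Pi_t\xlt.
\end{align}
Thus $\bar\theta$ averages the visible parts of the normal vectors $\frac12\nabla g_\ell(\theta)$. The next lemma shows that it is much closer to $\theta$ than any multiple of $\n$ is.

\begin{lemma}\label{lemma:nearly}
Let $\gamma\in\R^T$ be a function of $\cS$ and of the columns of the features in $\cS\cup\{d\}$. Under \textup{(\ref{eqn:J})}, the following hold whp:
\begin{enumerate}
\item For all $\ell<d$ outside $\cS$, we have $|m_{\ell t}|=\tO(\|\theta_t\|)$, $\|\Pi_t\xlt\|=\tO(\sqrt J)$, and
\[
\sum\nolimits_t\gamma_tm_{\ell t}^2=\sum\nolimits_t\gamma_t\|\theta_t\|^2+\tO\big(\|\gamma\|_\infty/\sqrt T\big).
\]
\item $|\cH|\ge n^{1/2-o(1)}\,T^{1/4}$.
\item $\|\bar\theta-\theta\|=O(n^{-c}\omega)$.
\end{enumerate}
\end{lemma}

\subsection{Constructing an Indistinguishable Data Set}\label{subsection:construction}

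We now show that the worst case allowed by the DPC test, given in part 3 of Corollary \ref{corollary:typical}, is attained asymptotically by actual data.

\begin{theorem}\label{thm:construction}
Suppose that \textup{(\ref{eqn:J})} holds and $\delta\ge\delta_*$. Then whp, for every solution $W^*(\lambda_0)$, there are columns $\tilde\x_\ell^{(t)}$, $\ell<d$, that satisfy \textup{(\ref{eqn:same})} and whose dual solution $\tilde\theta$ at $\lambda$ satisfies
\[
\sqrt{g_d(\tilde\theta)}=\sqrt{g_d(\theta)}+(1+o(1))\sqrt n\,\Delta.
\]
\end{theorem}

\begin{proof}
We work on the events of (\ref{eqn:incoherent}), Theorem \ref{thm:dual}, and Corollary \ref{corollary:typical}. Then $W=W^*(\lambda_0)$ is supported on $\cS$, and $XW=\lambda_0\n$. Since feature $d$ is independent of the reduced problem, Gaussian tail bounds and Markov's inequality give, whp,
\begin{align}\label{eqn:tested}
|m_{dt}|=\tO(T^{-1/2}),\qquad\|\Pi_t\xdt\|=\tO(\sqrt J),\qquad\sum\nolimits_{t\text{ not regular}}m_{dt}^2=o(1).
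\end{align}

\emph{Step 1: the target point.} Let $\bu_t$ be the unit vector in the direction of $\operatorname{sign}(m_{dt})(I-\Pi_t)\xdt$. Put $b_t=\rho\,(|m_{dt}|+\varepsilon/\sqrt T)$ for regular $t$ and $b_t=0$ otherwise, where $\rho>0$ is chosen so that
\[
\sum\nolimits_tb_t^2=(1+\varepsilon)\|\phi'\|^2.
\]
We have $\sum_tm_{dt}^2=1-o(1)$. Thus (\ref{eqn:tested}) yields $\rho=(1+o(1))\|\phi'\|$ and
\begin{align}\label{eqn:profile}
\tfrac\delta2\rho=(1+o(1))\Delta,\qquad\sum\nolimits_t(b_t-\rho|m_{dt}|)^2=o(\rho^2).
\end{align}
The target point $\theta'$ has blocks
\[
\theta_t'=\theta_t+\tfrac\delta2\,(\phi_t'+b_t\bu_t).
\]
By (\ref{eqn:incoherent}) and (\ref{eqn:tested}), $\langle\xdt,\bu_t\rangle=(1+o(1))\operatorname{sign}(m_{dt})\sqrt n$ and $\|\m^d(\phi')\|=o(\sqrt n\rho)$. With (\ref{eqn:profile}), this gives
\begin{align}\label{eqn:target}
\big\|\m^d(\theta')-(1+\sqrt n\Delta)\,\m^d(\theta)\big\|=o(\sqrt n\Delta).
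\end{align}

\emph{Step 2: the new columns.} For regular $t$, define
\[
\gamma_t=\frac{\|\phi_t'\|^2-b_t^2}{\|\theta_t\|^2},\qquad\psi_t=-\frac{\phi_t'}{b_t},\qquad\psi_t^{\cH}=\frac{\gamma_t\theta_t-\phi_t'}{b_t}.
\]
For the other tasks, set all three to zero. On regular tasks, (\ref{eqn:phi}) and (\ref{eqn:regular}) give $\|\theta_t\|=(1+o(1))/\sqrt T$ and $\|\phi_t'\|=O(\rho/\sqrt T)$. Hence $\|\gamma\|_\infty=\tO(\omega^2)$, and both $\psi_t$ and $\psi_t^\cH$ have norm $O(1/\varepsilon)$. These two vectors lie in the range of $\Pi_t$. By (\ref{eqn:phiprime}),
\begin{align}\label{eqn:identities}
\langle\n_t,\psi_t\rangle=0,\qquad\langle\theta_t,\psi_t^\cH\rangle=-b_t,\qquad\sum\nolimits_t\gamma_t\|\theta_t\|^2=-\varepsilon\|\phi'\|^2.
\end{align}
The vector $\gamma$ depends only on the features in $\cS\cup\{d\}$, so we may also assume the conclusions of Lemma \ref{lemma:nearly}.

If $t$ is not regular and $\ell\notin\cH$, we keep the column $\xlt$. For all other pairs with $\ell<d$, we set
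\begin{align}\label{eqn:new}
\tilde\x_\ell^{(t)}=\Pi_t\xlt+\beta_{\ell t}\bu_t+\q_{\ell t},\qquad
\beta_{\ell t}=\begin{cases}\langle\xlt,\psi_t\rangle,&\ell\notin\cH,\\ \langle\xlt,\psi_t^\cH\rangle,&\ell\in\cH.\end{cases}
\end{align}
Here $\q_{\ell t}$ lies in a fixed plane orthogonal to $\bu_t$ and to the range of $\Pi_t$. Its length is chosen so that $\|\tilde\x_\ell^{(t)}\|=\|\xlt\|$. For these pairs, $\|\Pi_t\xlt\|\le\varepsilon^2\sqrt n$ by (\ref{eqn:regular}) and Lemma \ref{lemma:nearly}, and so $\beta_{\ell t}=O(\varepsilon\sqrt n)$. Thus the choice is possible, and $\|\q_{\ell t}\|=(1+o(1))\sqrt n$. The first two conditions in (\ref{eqn:same}) hold. The directions of the vectors $\q_{\ell t}$ are still free.

\emph{Step 3: the directions for the tight features.} Fix a regular task and $\ell\in\cS$. The vector $X_t\w_t=\lambda_0\n_t$ lies in the range of $\Pi_t$, so
\[
\sum\nolimits_{j\in\cS}w_{jt}\,\big\langle(I-\Pi_t)\xlt,(I-\Pi_t)\x_j^{(t)}\big\rangle=0.
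\]
By (\ref{eqn:incoherent}) and (\ref{eqn:regular}), the inner product is $(1+o(1))n$ for $j=\ell$ and $o(n)$ otherwise. Hence $|w_{\ell t}|\le o(1)\sum_j|w_{jt}|$. The numbers $|w_{\ell t}|\|\q_{\ell t}\|$ therefore satisfy the polygon inequality, and we choose directions with $\sum_{\ell\in\cS}w_{\ell t}\q_{\ell t}=0$. Then, by (\ref{eqn:identities}),
\[
\tilde X_t\w_t=\lambda_0\n_t+\lambda_0\langle\n_t,\psi_t\rangle\bu_t=X_t\w_t.
\]
On the other tasks the tight columns are unchanged. This proves (\ref{eqn:same}).

\emph{Step 4: the directions for the nearly tight features.} Let $\bar\q_t=|\cH|^{-1}\sum_{\ell\in\cH}m_{\ell t}\q_{\ell t}$. We claim that, for every task, the directions can be chosen so that
\begin{align}\label{eqn:qbar}
\|\bar\q_t\|\le\|\bar\theta_t-\theta_t\|.
\end{align}
If the numbers $|m_{\ell t}|\|\q_{\ell t}\|$, $\ell\in\cH$, satisfy the polygon inequality, we make $\bar\q_t=0$. Otherwise, their sum is less than twice their maximum, which is $\tO(\sqrt n\|\theta_t\|)$. Since $|\cH|\ge n^{1/2+c}$ and $\|\Pi_t\xlt\|\le\|\q_{\ell t}\|$, both $\bar\q_t$ and $\bar\theta_t$ then have norm at most $\|\theta_t\|/2$ for any directions. This implies (\ref{eqn:qbar}). For features outside $\cS\cup\cH$, the directions are arbitrary.

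\emph{Step 5: the target point is feasible.} From (\ref{eqn:new}), for every task,
\begin{align}\label{eqn:correlations}
\langle\tilde\x_\ell^{(t)},\theta_t'\rangle=\begin{cases}m_{\ell t},&\ell\notin\cH,\\ (1+\frac\delta2\gamma_t)\,m_{\ell t},&\ell\in\cH.\end{cases}
\end{align}
Thus the constraints outside $\cH$ hold. For $\ell\in\cH$, Lemma \ref{lemma:nearly} and (\ref{eqn:identities}) give
\[
\Gamma_\ell:=\sum\nolimits_t\gamma_tm_{\ell t}^2=-(1+o(1))\,\varepsilon\|\phi'\|^2.
\]
The new constraint value is $g_\ell(\theta)+\delta\Gamma_\ell+\tO(\delta^2\omega^4)$, which is less than $g_\ell(\theta)<1$.

\emph{Step 6: the target point is nearly optimal.} We apply Lemma \ref{lemma:gap} to the $d-1$ new features at $\lambda$. Let $\kappa=1+\delta+\delta(1-\tau)/(2\tau)$. Let $V$ have rows $\kappa\w^\ell/\lambda_0$ for $\ell\notin\cH$ and $\delta\,\m^\ell(\theta)/(2|\cH|)$ for $\ell\in\cH$. Using $\y/\lambda=(1+\delta)(\theta+\n)$ and (\ref{eqn:phi}), we obtain
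\begin{align*}
\y_t/\lambda-\theta_t'&=\kappa\n_t+\tfrac\delta2\big(\theta_t+\phi_t-\phi_t'-b_t\bu_t\big),\\
(\tilde XV)_t&=\kappa\n_t+\tfrac\delta2\big(\bar\theta_t+\langle\bar\theta_t,\psi_t^\cH\rangle\bu_t+\bar\q_t\big).
\end{align*}
Recall that $-b_t=\langle\theta_t,\psi_t^\cH\rangle$. By (\ref{eqn:qbar}), Theorem \ref{thm:dual}, and Lemma \ref{lemma:nearly},
\[
\|\y/\lambda-\theta'-\tilde XV\|\le\tfrac\delta2\big(\|\phi-\phi'\|+O(1/\varepsilon)\|\theta-\bar\theta\|\big)=o(\delta\omega).
\]
Now consider the sum in Lemma \ref{lemma:gap}. The rows outside $\cH$ contribute zero, by (\ref{eqn:KKT}) and (\ref{eqn:correlations}). The rows in $\cH$ contribute
\[
\frac{\delta}{2|\cH|}\sum_{\ell\in\cH}\Big(\sqrt{g_\ell(\theta)}-g_\ell(\theta)-\tfrac\delta2\Gamma_\ell\Big)=O(\delta\eta+\varepsilon\delta^2\omega^2).
\]
This is $o(\delta^2\omega^2)$, because $\eta=O(L^{-1/4}\delta_*\omega^2)$ and $\delta\ge\delta_*$. Lemma \ref{lemma:gap} yields $\|\tilde\theta-\theta'\|=o(\delta\omega)=o(\Delta)$. The linear map $\m^d$ has norm $(1+o(1))\sqrt n$, so the statement follows from (\ref{eqn:target}).
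\end{proof}

\begin{remark}
The numbers $\gamma_t$ transfer displacement between the tasks. Without them, the construction would force $b_t=\|\phi_t'\|$, which is nearly the same for all regular tasks, and it would lose a factor $\sqrt{2/\pi}$. The transfer rotates the rows $\m^\ell$ by an angle of only $\tO(\delta\omega^2)$, whose cost in the duality gap is negligible.
\end{remark}

\subsection{The Sharp Threshold}\label{subsection:threshold}

We are now ready to state the main result.

\begin{theorem}\label{thm:main}
Assume \textup{(A1)--(A4)}, let $\delta$ and $\delta_*$ be given by \textup{(\ref{eqn:parameters})}, and fix $\nu\in(0,1)$.
\begin{enumerate}
\item If $\delta\le(1-\nu)\delta_*$, the rejection ratio of DPC tends to $1$ in probability.
\item If $\delta\ge(1+\nu)\delta_*$, the rejection ratio of DPC tends to $0$ in probability.
\item If $\delta\ge(1+\nu)\delta_*$ and $JT^{1/4}\le n^{1/2-c_0}$, the rejection ratio of every safe summary rule tends to $0$ in probability. Indeed, whp all such rules together discard only $o(d)$ features.
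\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:dual} and Corollary \ref{corollary:typical}, whp
\begin{align}\label{eqn:final}
\sqrt{g_d(\theta)}+(1+o(1))\sqrt n\Delta=1+\sqrt{L/T}\,\Big((1+o(1))\frac{\delta}{\delta_*}-1+o(1)\Big).
\end{align}
Thus whp $s_d<1$ in part 1, and $s_d>1$ in part 2.

In part 3, Theorem \ref{thm:construction} and (\ref{eqn:final}) give $g_d(\tilde\theta)>1$ whp. Add the original feature $d$ to the $d-1$ new features. If some solution of this problem at $\lambda$ had $\w^d=0$, then its dual solution would be $\tilde\theta$, which is infeasible. So feature $d$ is nonzero in every solution. By Section \ref{subsection:guidelines}, no safe summary rule discards feature $d$ for the Gaussian data.

By exchangeability, each of these conclusions fails for $o(d)$ features in expectation. The number of inactive features at $\lambda$ is $(1-o(1))d$ whp, by Corollary \ref{corollary:typical}. Markov's inequality completes the proof.
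\end{proof}

Theorem \ref{thm:main} holds along every admissible sequence $(\lambda_0,\lambda)$, so the convergence is uniform in these parameters. This determines the coarsest grid on which sequential screening works.

\begin{corollary}\label{corollary:grid}
Fix $0<\tau_1<\tau_2<1$ and $\nu\in(0,1)$, and assume \textup{(A1)--(A3)} and \textup{(\ref{eqn:J})}. Consider nonrandom grids with $K$ steps from $(1-\tau_1)\sqrt T$ down to $(1-\tau_2)\sqrt T$. Let
\[
K_*=\frac{\sqrt n\,T^{1/4}}{L^{3/4}}\big(\operatorname{artanh}\sqrt{\tau_2}-\operatorname{artanh}\sqrt{\tau_1}\big).
\]
\begin{enumerate}
\item If $K\ge(1+\nu)K_*$, there is a grid on which the expected rejection ratio of DPC tends to $1$ uniformly over the steps.
\item If $K\le(1-\nu)K_*$, every grid has a step at which the rejection ratio of every safe summary rule tends to $0$ in probability.
\end{enumerate}
\end{corollary}

\begin{proof}
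Let $A(\lambda)=\operatorname{artanh}\sqrt{1-\lambda/\sqrt T}$. At $\lambda_0$, its derivative with respect to $-\log\lambda$ is $1/(2\sqrt\tau)$. Hence a step with $\delta=o(1)$ increases $A$ by $(1+o(1))(\delta/\delta_*)\,n^{-1/2}T^{-1/4}L^{3/4}$. For part 1, space the values of $A$ equally. Then every step has $\delta\le(1+o(1))\delta_*/(1+\nu)$. In part 2, the step with the largest increase of $A$ has $\delta\ge(1-o(1))\delta_*/(1-\nu)$. Both statements follow from Theorem \ref{thm:main}.
\end{proof}

\section{Implications}\label{section:implications}

\subsection{Synthetic Studies}

The first synthetic data set of \citet{WangYe2015} has matrices as in (A1) and responses $\y_t=X_t\w_t^*+0.01\epsilon_t$. The noise is standard Gaussian, and $\w_t^*$ has $k=d/10$ nonzero standard Gaussian entries, which we take to be independent across tasks. Theorem \ref{thm:main} also holds for this model, after rescaling to $\|\y\|^2=T$, provided that $d/(n^2T)\to\infty$.

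To see this, condition on the matrices and the supports. The responses are then independent Gaussians with covariances $\Sigma_t$. With $\sigma^2=k+10^{-4}$, the sum $\sum_t\|\Sigma_t/\sigma^2-I\|_F^2$ has mean at most $Tn(n+1)/k=o(1)$. When this sum is below $1/4$, it bounds the Kullback--Leibler divergence of the conditional law of $\y$ from $N(0,\sigma^2I)$. By Pinsker's inequality, the model is within total variation distance $o(1)$ of one in which $\y$ is Gaussian and independent of the matrices. In that model, (A3) holds whp for $c_0<1/2$, and we condition on $\y$.

Thus the observed improvement with the feature dimension is real, but the admissible step grows only like $L^{3/4}$. For $n=T=50$, formula (\ref{eqn:parameters}) gives $\delta_*\approx0.26\sqrt\tau$ at $d=10000$ and $\delta_*\approx0.35\sqrt\tau$ at $d=50000$. The $100$-point grid in those studies has $\delta\approx0.048$, which is consistent with the high rejection ratios reported. This comparison is only indicative, as those sizes are far from our asymptotic regime.

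\subsection{A Single Data Matrix}

The lower bound depends on the tasks having different data matrices. Suppose that all tasks are known to share one matrix $X$, and that $\y_1,\ldots,\y_T$ span $\R^n$. Then the vectors $X^\top\y_t$ in the summary determine $X$. A summary rule can therefore discard all inactive features, whatever the step. Hence, for $n\le T\le n^{2-4c_0}$, the same information permits perfect screening in one step with a single data matrix, while multiple data matrices require $(1-o(1))K_*$ steps.

\section{Conclusion}\label{section:conclusion}

In this paper, we have located the step length at which DPC stops working on Gaussian data. For $T$ up to almost $n^2$, every safe rule with the same information stops working at the same place. Therefore, neither a better region nor a better test can lengthen the step by a constant factor. An improvement must use more of the data, for example products with adaptively chosen vectors as in dynamic screening, the full columns of the active features, or summaries kept from earlier grid points. Our lower bound does not cover such rules. It also leaves open the range $T\ge n^{2-o(1)}$, where we determine the threshold of DPC but do not prove that it is optimal.

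\clearpage
\appendix

\section{Probabilistic Tools}\label{app:tools}

We use three standard facts \citep[Chapters 2--4]{Vershynin2018}.

First, let $Y_i$ be independent centered variables with sub-exponential norms $O(1)$. \emph{Bernstein's inequality} states that, with probability at least $1-2e^{-s}$,
\[
\Big|\sum\nolimits_ia_iY_i\Big|=O\big(\sqrt s\,\|\mathbf a\|+s\,\|\mathbf a\|_\infty\big).
\]
Taking $s=\log^2n$ gives the bound $\tO(\|\mathbf a\|)$ for polynomially many sums simultaneously.

Second, a product of two jointly Gaussian standard variables has sub-exponential norm $O(1)$. So does a squared coordinate of a uniform point on the sphere of radius $\sqrt T$ in $\R^T$.

Third, the unit sphere of $\R^n$ has a subset of at most $9^n$ points on which the quadratic form of any symmetric matrix attains, in absolute value, at least half of its spectral norm.

We also need the moderate tail of the chi-square distribution.

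\begin{lemma}\label{lemma:chi}
Let $\chi$ be chi-square with $T$ degrees of freedom and density $f$. Let $a=T+2\sqrt{Tx}$ with $x=\Theta(\log n)$. Then $f(a)=T^{-1/2}e^{-x+O(1)}$ and, for each fixed integer $j\ge1$,
\[
\E(\chi-a)_+^j=(1+o(1))\,j!\,(T/x)^{(j+1)/2}f(a).
\]
\end{lemma}

\begin{proof}
We have $(\log f)'(s)=(T-2-s)/(2s)$, and $f(T)=\Theta(T^{-1/2})$ by Stirling's formula. Integrating from $T$ to $a$ gives the first claim. Put $\mu=-1/(\log f)'(a)=(1+o(1))\sqrt{T/x}$. On $[T,\infty)$ we have $-1/T\le(\log f)''\le0$, and $\mu^2/T\to0$. Hence, for $s\ge0$, the ratio $f(a+\mu s)/f(a)$ is at most $e^{-s}$ and converges to $e^{-s}$. Dominated convergence gives the second claim.
\end{proof}

\section{Proof of Theorem \ref{thm:dual}}

We construct an explicit primal-dual pair, in the spirit of the witness method of \citet{Wainwright2009}, and bound its duality gap.

\begin{proof}
Let $\e_t=\y_t/\|\y_t\|$, and write $\xlt=\xi_{\ell t}\e_t+\z_{\ell t}$ with $\z_{\ell t}\perp\e_t$. The scalars $\xi_{\ell t}$ and the vectors $\z_{\ell t}\in\e_t^\perp$ are independent standard Gaussians. Let $\chi_\ell=\sum_t\xi_{\ell t}^2$. All estimates below hold whp. In particular,
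\[
\xi_{\ell t}=\tO(1),\qquad\chi_\ell=T+\tO(\sqrt T),\qquad\|\z_{\ell t}\|^2=n+\tO(\sqrt n).
\]

\emph{Step 1: the weights.} Define
\[
p_\ell=\frac{(\chi_\ell-a)_+}{2nT},\qquad\alpha^2=n\|\p\|^2,
\]
where the nonrandom level $a=T+2\sqrt{Tx}$ is chosen so that $d\,\E p_1=\tau$. By Lemma \ref{lemma:chi}, $d\,\E p_1=e^{L-x+O(1)}/x$ for $x\in[L/2,2L]$. So the level exists, and $x=(1+o(1))L$. The same lemma gives
\[
d\,\E p_1^j=(1+o(1))\,j!\,\tau\,\big(\omega^2/(2n)\big)^{j-1}.
\]
Chebyshev's inequality, with $j=2$ and $j=4$, and the bound on $\chi_\ell$ yield
\begin{align}\label{eqn:weights}
\sum\nolimits_\ell p_\ell=\tau+\tO(\omega/\sqrt n),\qquad\alpha^2=(1+o(1))\,\tau\omega^2,\qquad\|\p\|_\infty=\tO(\omega^2/n).
\end{align}

\emph{Step 2: the weighted covariance of a task.} Let
\[
E_t=\sum\nolimits_\ell p_\ell\,\xlt(\xlt)^\top-\tau I,\qquad\mathbf h_t=\sum\nolimits_\ell p_\ell\,\xi_{\ell t}\z_{\ell t}.
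\]
Then $E_t\e_t=(\e_t^\top E_t\e_t)\e_t+\mathbf h_t$. Given $\chi_1,\ldots,\chi_d$, the rows $(\xi_{\ell t})_t$ are independent and uniform on spheres, and $\xi_{\ell t}^2$ has mean $\chi_\ell/T=1+\tO(\omega^2)$. Bernstein's inequality and (\ref{eqn:weights}) give
\begin{align}\label{eqn:corner}
\e_t^\top E_t\e_t=\sum\nolimits_\ell p_\ell\xi_{\ell t}^2-\tau=O(n^{-c}\omega),\qquad\sum\nolimits_\ell p_\ell^2\xi_{\ell t}^2=(1+O(n^{-c}))\|\p\|^2.
\end{align}
Given all $\xi_{\ell t}$, the vector $\mathbf h_t$ is an isotropic Gaussian in $\e_t^\perp$, and its coordinate variance is the last sum. Hence
\begin{align}\label{eqn:h}
\|\mathbf h_t\|=(1+O(n^{-c}))\,\alpha.
\end{align}
We apply Bernstein's inequality with $s=3n$ at each point of the net from Appendix \ref{app:tools}. This shows that, on $\e_t^\perp$, the matrix $\sum_\ell p_\ell(\z_{\ell t}\z_{\ell t}^\top-I)$ has norm $O(\sqrt n\|\p\|+n\|\p\|_\infty)=O(\omega)$. Together with (\ref{eqn:weights})--(\ref{eqn:h}), this gives $\|E_t\|=O(\omega)$.

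\emph{Step 3: the constraints.} Let
\[
Q_\ell=\sum\nolimits_t\|\y_t\|^2\big(\xi_{\ell t}-\langle\z_{\ell t},\mathbf h_t\rangle\big)^2.
\]
Write $\langle\z_{\ell t},\mathbf h_t\rangle=p_\ell\|\z_{\ell t}\|^2\xi_{\ell t}+\zeta_{\ell t}$, where $\zeta_{\ell t}=\langle\z_{\ell t},\mathbf h_t-p_\ell\xi_{\ell t}\z_{\ell t}\rangle$. Fix $\ell$, and condition on all $\xi_{jt}$ and on all $\z_{jt}$ with $j\ne\ell$. Then $\zeta_{\ell1},\ldots,\zeta_{\ell T}$ are independent centered Gaussians. Their variances are $(1+O(n^{-c}))\alpha^2$, by (\ref{eqn:weights}) and (\ref{eqn:h}). In particular,
\begin{align}\label{eqn:xh}
\langle\xlt,\mathbf h_t\rangle=\tO(\omega).
\end{align}
Since $\sum_t(\|\y_t\|^2-1)=0$, Bernstein's inequality and (A3) give $\sum_t\|\y_t\|^2\xi_{\ell t}^2=\chi_\ell+O(n^{-c}\sqrt T)$. Also, $p_\ell\|\z_{\ell t}\|^2=\tO(T^{-1/2})$. Thus the three sums in the expansion of $Q_\ell$ satisfy
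\begin{align*}
\sum\nolimits_t\|\y_t\|^2\,\xi_{\ell t}^2\,(1-p_\ell\|\z_{\ell t}\|^2)^2&=\chi_\ell-2nTp_\ell+O(n^{-c}\sqrt T),\\
\sum\nolimits_t\|\y_t\|^2\,\xi_{\ell t}\zeta_{\ell t}\,(1-p_\ell\|\z_{\ell t}\|^2)&=\tO(\omega\sqrt T),\\
\sum\nolimits_t\|\y_t\|^2\,\zeta_{\ell t}^2&=(1+O(n^{-c}))\,T\alpha^2.
\end{align*}
In the second line, the part without $p_\ell$ is conditionally Gaussian, and the part with $p_\ell$ is bounded term by term. By the definition of $p_\ell$,
\begin{align}\label{eqn:Q}
Q_\ell=\min(\chi_\ell,a)+T\alpha^2+O(n^{-c}\sqrt T).
\end{align}
Let $\Lambda^2=\max_\ell Q_\ell$. Some $p_\ell$ is positive and $T\alpha^2=O(\sqrt{T/L})$, so
\begin{align}\label{eqn:Lambda}
\sqrt T/\Lambda=1-(1+o(1))\sqrt{L/T}.
\end{align}

\emph{Step 4: the duality gap.} Let $\hat\theta_t=\|\y_t\|(\e_t-\mathbf h_t)/\Lambda$. Then $g_\ell(\hat\theta)=Q_\ell/\Lambda^2\le1$, so $\hat\theta\in\mathcal F$. Let $V$ have rows $p_\ell\,\m^\ell(\hat\theta)/(1-\tau)$. If $p_\ell>0$, then $g_\ell(\hat\theta)=1-O(n^{-c}\omega^2)$ by (\ref{eqn:Q}). Thus the sum in Lemma \ref{lemma:gap} is $O(n^{-c}\omega^2)$. Moreover,
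\begin{align*}
(1-\tau)\Big(\frac{\y_t}{\lambda_0}-\hat\theta_t-(XV)_t\Big)&=\frac{\y_t}{\sqrt T}-(I+E_t)\hat\theta_t\\
&=\Big(\frac1{\sqrt T}-\frac1\Lambda\Big)\y_t-\frac{\|\y_t\|}{\Lambda}\big((\e_t^\top E_t\e_t)\e_t-E_t\mathbf h_t\big).
\end{align*}
This has norm $O(n^{-c}\omega/\sqrt T)$, by Step 2 and (\ref{eqn:Lambda}). Lemma \ref{lemma:gap} at $\lambda_0$ gives
\begin{align}\label{eqn:close}
\|\hat\theta-\theta\|^2\le\|\y/\lambda_0-\hat\theta\|^2-\|\y/\lambda_0-\theta\|^2=O(n^{-c}\omega^2).
\end{align}

\emph{Step 5: the four statements.}
\begin{enumerate}
\item Let $r$ and $\hat r=\sqrt T/\Lambda$ be the coordinates of $\theta$ and $\hat\theta$ along the unit vector $\y/\sqrt T$. By (\ref{eqn:h}) and (\ref{eqn:close}), both are $1+o(1)$, and the components orthogonal to $\y$ have norm $O(\omega)$. Then (\ref{eqn:close}) gives $(\frac1{1-\tau}-\hat r)^2-(\frac1{1-\tau}-r)^2=O(\omega^2)$, so $r=\hat r+O(\omega^2)$. Hence $\|\theta\|=\hat r+O(\omega^2)$. Since $\omega^2=o(\sqrt{L/T})$, the first claim follows from (\ref{eqn:Lambda}).

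Replacing a column of $W^*(\lambda_0)$ by zero does not increase the penalty, so it cannot decrease the loss. Thus $\|\lambda_0\theta_t\|\le\|\y_t\|$, which is the second claim.

\item By (\ref{eqn:Lambda}), (\ref{eqn:close}), and (A3),
\begin{align}\label{eqn:phih}
\sum\nolimits_t\|\tau\sqrt T\phi_t+\mathbf h_t\|^2=O(n^{-c}\,T\omega^2).
\end{align}
So $\|\phi\|=(1+O(n^{-c}))\alpha/\tau$ by (\ref{eqn:h}), and we apply (\ref{eqn:weights}).

\item By (\ref{eqn:phih}), all but $o(T)$ tasks satisfy $\|\tau\sqrt T\phi_t+\mathbf h_t\|=O(n^{-c}\omega)$. We check that these tasks are regular. The first condition in (\ref{eqn:regular}) follows from (\ref{eqn:h}). The angle between $\phi_t$ and $-\mathbf h_t$ is $O(n^{-c})$, and the angle between $\n_t=\frac{\tau}{1-\tau}\frac{\y_t}{\sqrt T}-\tau\phi_t$ and $\e_t$ is $O(\omega)$. Since $\mathbf h_t\perp\e_t$, the second condition follows.

Let $P_t$ project onto the columns of $B_t$, and let $\hat\phi_t=\phi_t/\|\phi_t\|$. As $B_t$ is nonrandom, $\|P_t\xlt\|=\tO(\sqrt J)$. As $\mathbf h_t$ is isotropic in $\e_t^\perp$, $\|P_t\mathbf h_t\|=\tO(\sqrt{J/n})\|\mathbf h_t\|$, and so $\|(I-P_t)\hat\phi_t\|\ge1/2$. The range of $\Pi_t$ is spanned by $B_t$ and $\hat\phi_t$. By (\ref{eqn:xh}),
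\[
\|\Pi_t\xlt\|\le3\|P_t\xlt\|+2|\langle\xlt,\hat\phi_t\rangle|=O(n^{1/2-c}),
\]
which gives the third condition.

The first two conditions now imply $\|\phi'\|=(1-o(1))\|\phi\|$. Since $\phi'$ is an orthogonal projection of $\phi$, we get $\|\phi-\phi'\|=o(\omega)$.

\item We have $\y/\lambda-\theta=(1+\delta)\n+\delta\theta$. By (\ref{eqn:phi}), $\mathbf r^\perp/\delta$ is the projection of $\phi$ onto $\n^\perp$, while $\phi'$ is its projection onto a subspace of $\n^\perp$. Hence $\delta\|\phi'\|\le2\Delta\le\delta\|\phi\|$. The claim follows from parts 2 and 3 and (\ref{eqn:parameters}).\qedhere
\end{enumerate}
\end{proof}

\section{Proof of Corollary \ref{corollary:typical}}

\begin{proof}
We condition on the reduced problem and apply Theorem \ref{thm:dual} to it.
\begin{enumerate}
\item The variable $g_d(\theta)$ has mean $\|\theta\|^2$ and variance $2\sum_t\|\theta_t\|^4=O(1/T)=o(L/T)$. The estimate follows from Chebyshev's inequality. Thus $\theta$ is feasible for the full problem, and so it is optimal.
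\item By part 1 and exchangeability, the expected number of tight features is $o(d)$. The value $\lambda$ lies in the same range as $\lambda_0$, so the argument applies to it too.
\item The mean of $g_d(\mathbf o-\theta)$ is $\Delta^2$. Hence whp $\|\m^d(\mathbf o)\|=\sqrt{g_d(\theta)}+o(\sqrt n\Delta)$. Moreover,
\[
\Delta\min\nolimits_t\|\xdt\|\le\sqrt{s_d}-\|\m^d(\mathbf o)\|\le\Delta\max\nolimits_t\|\xdt\|.
\]
The upper bound is the triangle inequality. For the lower bound, take a unit vector $\mathbf a\in\R^T$ with $\m^d(\mathbf o)=\|\m^d(\mathbf o)\|\mathbf a$, and add $\Delta a_t\xdt/\|\xdt\|$ to $\mathbf o_t$. The claim follows from (\ref{eqn:incoherent}).\qedhere
\end{enumerate}
\end{proof}

\section{Proof of Lemma \ref{lemma:nearly}}

We condition on the tight constraints, as is done for random convex programs \citep{Campi2008}.

\begin{proof}
For a fixed set $S$ of features, let $\theta^S$ be the dual solution at $\lambda_0$ that uses only those features. The event $\cS=S$ occurs exactly when $g_\ell(\theta^S)=1$ for $\ell\in S$ and $g_\ell(\theta^S)<1$ for the other $\ell<d$. On this event, $\theta=\theta^S$.

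Now condition on $\cS$ and on the features in $\cS\cup\{d\}$. This fixes $\theta$, $\Pi_t$, and $\gamma$. The remaining features are independent, and each has the Gaussian law conditioned on $g_\ell(\theta)<1$. We may assume that part 1 of Theorem \ref{thm:dual} holds and, by Corollary \ref{corollary:typical}, that at least $d/2$ features remain. Below, $(\x^{(t)})_t$ is an unconditioned Gaussian feature, and $g=\sum_t\langle\x^{(t)},\theta_t\rangle^2$.
\begin{enumerate}
\item For an unconditioned feature, Bernstein's inequality gives the three bounds with failure probability smaller than any power of $n$. By Chebyshev's inequality, $\Pr(g<1)\ge1/2$, so conditioning at most doubles this probability. A union bound gives the statement.

\item Let $\mathcal E$ be the event $1-\eta\le g<1$. In distribution, $g=\chi\,Y$ with $Y=\sum_t\|\theta_t\|^2U_t^2$. Here $U$ is uniform on the unit sphere of $\R^T$, and $\chi$ is an independent chi-square variable with $T$ degrees of freedom. We have
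\[
\E Y=\frac{\|\theta\|^2}{T},\qquad\E Y^2=\frac{\|\theta\|^4+2\sum_t\|\theta_t\|^4}{T(T+2)},
\]
so the variance of $Y$ is $O(T^{-3})$. Thus, with probability at least $1/2$,
\[
1/Y=T/\|\theta\|^2+O(\sqrt T)=T+(2+o(1))\sqrt{TL}.
\]
For such $Y$, the event $\mathcal E$ says that $\chi$ lies in an interval of length $\eta/Y=(1+o(1))\eta T=o(\sqrt T)$ that ends at $1/Y$. By Lemma \ref{lemma:chi}, the density on this interval is $T^{-1/2}e^{-(1+o(1))L}=n^{1+o(1)}/d$. Therefore
\[
\Pr(\mathcal E)\ge\eta T\,n^{1-o(1)}/d=n^{1/2-o(1)}\,T^{1/4}/d.
\]
The variable $|\cH|$ is binomial with mean at least $d\Pr(\mathcal E)/2\to\infty$, and the statement follows.

\item Let $Z$ have blocks $Z_t=\langle\x^{(t)},\theta_t\rangle\Pi_t\x^{(t)}$, so that $\E Z=\theta$. Given $\cH$, the vector $\bar\theta$ is an average of $|\cH|$ independent copies of $Z$ conditioned on $\mathcal E$. Put $k=\log d$. Since $\Pr(\mathcal E)\ge1/d$, H\"older's inequality gives, for any random variable $R$,
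\begin{align}\label{eqn:holder}
\E\big[\,|R|\mid\mathcal E\big]\le e\,(\E|R|^k)^{1/k}.
\end{align}
For a unit vector $\mathbf a\in\R^{nT}$, the variable $\langle Z-\theta,\mathbf a\rangle$ is a sum of independent centered terms with sub-exponential norms $O(\|\mathbf a_t\|/\sqrt T)$. By Bernstein's inequality, its $L^k$ norm is $\tO(T^{-1/2})$. Thus (\ref{eqn:holder}) yields $\|\E[Z\mid\mathcal E]-\theta\|=\tO(T^{-1/2})$.

Likewise, the $L^k$ norm of $\|Z_t\|^2$ is $\tO(J\|\theta_t\|^2)$, so $\E[\|Z\|^2\mid\mathcal E]=\tO(J)$. Adding the squared bias and the variance, we obtain
\[
\E\big[\|\bar\theta-\theta\|^2\mid\cH\big]=\tO\big(1/T+J/|\cH|\big).
\]
By part 2 and (\ref{eqn:J}), the right hand side is $O(n^{-c}\omega^2)$. Markov's inequality completes the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{thebibliography}{99}

\bibitem[Argyriou et~al.(2007)]{Argyriou2007}
A.~Argyriou, T.~Evgeniou, and M.~Pontil. Multi-task feature learning. In \emph{Advances in Neural Information Processing Systems 19}, 2007.

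\bibitem[Campi and Garatti(2008)]{Campi2008}
M.~C. Campi and S.~Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM Journal on Optimization}, 19, 2008.

\bibitem[El~Ghaoui et~al.(2012)]{Ghaoui2012}
L.~El~Ghaoui, V.~Viallon, and T.~Rabbani. Safe feature elimination in sparse supervised learning. \emph{Pacific Journal of Optimization}, 8, 2012.

\bibitem[Fercoq et~al.(2015)]{Fercoq2015}
O.~Fercoq, A.~Gramfort, and J.~Salmon. Mind the duality gap: safer rules for the Lasso. In \emph{International Conference on Machine Learning}, 2015.

\bibitem[Liu et~al.(2014)]{Liu2014}
J.~Liu, Z.~Zhao, J.~Wang, and J.~Ye. Safe screening with variational inequalities and its application to Lasso. In \emph{International Conference on Machine Learning}, 2014.

\bibitem[Mairal and Yu(2012)]{Mairal2012}
J.~Mairal and B.~Yu. Complexity analysis of the Lasso regularization path. In \emph{International Conference on Machine Learning}, 2012.

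\bibitem[Ndiaye et~al.(2015)]{Ndiaye2015}
E.~Ndiaye, O.~Fercoq, A.~Gramfort, and J.~Salmon. GAP Safe screening rules for sparse multi-task and multi-class models. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Nemirovsky and Yudin(1983)]{Nemirovsky1983}
A.~S. Nemirovsky and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Obozinski et~al.(2011)]{Obozinski2011}
G.~Obozinski, M.~J. Wainwright, and M.~I. Jordan. Support union recovery in high-dimensional multivariate regression. \emph{Annals of Statistics}, 39, 2011.

\bibitem[Tran et~al.(2022)]{Tran2022}
T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet. Beyond GAP screening for Lasso by exploiting new dual cutting half-spaces. In \emph{European Signal Processing Conference}, 2022.

\bibitem[Tran et~al.(2023)]{Tran2023}
T.-L. Tran, C.~Elvira, H.-P. Dang, and C.~Herzet. One to beat them all: ``RYU'', a unifying framework for the construction of safe balls. arXiv:2312.00640, 2023.

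\bibitem[Vershynin(2018)]{Vershynin2018}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem[Wainwright(2009)]{Wainwright2009}
M.~J. Wainwright. Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55, 2009.

\bibitem[Wang and Ye(2015)]{WangYe2015}
J.~Wang and J.~Ye. Safe screening for multi-task feature learning with multiple data matrices. arXiv:1505.04073, 2015.

\bibitem[Wang et~al.(2015)]{Wang-JMLR}
J.~Wang, P.~Wonka, and J.~Ye. Lasso screening rules via dual polytope projection. \emph{Journal of Machine Learning Research}, 16, 2015.

\bibitem[Wang et~al.(2013)]{WangLiangXing2013}
W.~Wang, Y.~Liang, and E.~P. Xing. Sharp threshold for multivariate multi-response linear regression via block regularized Lasso. arXiv:1307.7993, 2013.

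\bibitem[Xiang et~al.(2017)]{Xiang2017}
Z.~J. Xiang, Y.~Wang, and P.~J. Ramadge. Screening tests for Lasso problems. \emph{IEEE Transactions on Pattern Analysis and Machine Intelligence}, 39, 2017.

\bibitem[Yamada and Yamada(2021)]{Yamada2021}
H.~Yamada and M.~Yamada. Dynamic Sasvi: strong safe screening for norm-regularized least squares. In \emph{Advances in Neural Information Processing Systems}, 2021.

\end{thebibliography}

\end{document}
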